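\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Classifying the maximum entropy functionals of P\'olya urns with non-decreasing feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum entropy functional of a path-dependent process is the rescaled logarithm of the probability of a histogram. It has been computed for individual processes, among them the linear P\'olya urn. Here we determine all functionals that a whole class of update rules can produce. We consider urns with a fixed number of colours, in which a colour with $x$ balls is drawn with probability proportional to $f(x)$. The feedback $f$ is common to all colours, positive and non-decreasing, and otherwise arbitrary. We give necessary and sufficient conditions on $f$ for the functional to exist in the interior of the simplex, on a constant or a diverging scale, and we compute it. There are exactly five classes. Four of them give the Shannon, Tsallis, Burg and R\'enyi entropies, with explicit additional terms, and depend on finitely many parameters. The fifth consists of the asymptotically linear rules. There, for equal initial conditions, the functional determines all weights of the urn up to a common factor. For $f(x)=x^\alpha$ with $0<\alpha<1$ and equal initial conditions, the functional is the Tsallis entropy of index $1-\alpha$ plus a function of the largest frequency. Conditioning this urn on a low mean energy produces $q$-exponential frequencies for all colours except the most frequent ones.
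\end{abstract}

\section{Introduction}

``When does a MEP exist?'' This question heads a section of the study by Hanel, Thurner and Gell-Mann of the maximum entropy principle (MEP) for complex systems \cite{HTG}. Behind it stands Einstein's point that Boltzmann's principle takes its content from the dynamics of a system \cite{Einstein}. If entropy is to be derived from dynamics, one needs to know for which dynamics the derivation succeeds. One also needs to know which of the many generalised entropies in the literature \cite{Tsallis,HT,Korbel} it can return.

For independent draws the answer is classical. Suppose that $W$ equally likely states are sampled $N$ times, and let $k=(k_1,\dots,k_W)$ be the histogram. Its probability $P(k)$ satisfies
\begin{equation}
\frac1N\log P(k)=H(k/N)-\log W+o(1),\qquad H(p)=-\sum_{i=1}^Wp_i\log p_i .
\end{equation}
Maximising the Shannon entropy $H$ under constraints therefore finds the most likely histogram, and Sanov's theorem shows that this histogram is also the typical one \cite{Sanov}.

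Hanel, Corominas-Murtra and Thurner \cite{HCT} proposed to treat path-dependent processes in the same way. One computes $\log P(k)$ from the update rule, divides by a suitable scale $\phi(N)$, and calls the limit the max-ent functional of the process. For the linear P\'olya urn they found $\phi=1$ and a functional built from the Burg entropy $\sum_i\log p_i$. They suggested that every class of processes has its own functional, and that the range of such functionals may be wider than the axiomatic classification of \cite{HT} allows.

We determine this range for self-reinforcing urns, in which a colour with $x$ balls is drawn with probability proportional to a non-decreasing function $f(x)$. No regularity of $f$ is assumed. Theorem~\ref{main} states that a max-ent functional exists if and only if $f$ belongs to one of five classes. The table shows a representative of each class, for equal initial conditions and up to positive factors and additive constants. We write $p_{\max}=\max_ip_i$.

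\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cllll}
\hline
class & feedback $f(x)$ & scale & functional & entropy\\
\hline
(A) & $1$ & $N$ & $-\sum_ip_i\log p_i$ & Shannon\\
(B) & $x^{1-c}$, $0<c<1$ & $N^c$ & $\sum_ip_i^c-Wp_{\max}^c$ & Tsallis\\
(C) & asymptotically linear & $1$ & depends on all weights & Burg if $f(x)=x$\\
(D) & $x^\alpha$, $\alpha>1$ & $1$ & $\log\sum_ip_i^\alpha-\alpha\sum_i\log p_i$ & R\'enyi and Burg\\
(E) & $\exp(x^\nu)$, $\nu>0$ & $N^\nu$ & $p_{\max}^\nu-\sum_ip_i^\nu$ & Tsallis\\
\hline
\end{tabular}
\end{center}

\noindent The theorem has the same form as the classification of extreme value laws \cite{Gnedenko}. It lists all possible limits together with their exact domains of attraction.

Urns with non-linear feedback are also known as balls-in-bins processes. Their typical behaviour, including the transition to monopoly, is well understood \cite{Khanin,Oliveira,GG1}. The standard tool, which we also use, is Rubin's embedding into independent birth processes \cite{Davis}. Large deviations for urns with a large initial content were studied in \cite{OS,GN}. Franchini \cite{Franchini} proved a large deviation principle on the scale $N$ for two-colour urns with a general urn function. Its rate vanishes between the extreme fixed points of the urn function, which for $f(x)=x^\alpha$, $\alpha>0$, means the whole interval.

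The results closest to ours concern single classes. Dereich and M\"orters \cite{DM} proved large deviation principles for the degree of one vertex under preferential attachment with a regularly varying rule of index less than one. One of them has the scale of class (B) and a rate proportional to an initial waiting time. This is the mechanism behind (B), and for these indices our formula is a local, many-colour counterpart of their result. For superlinear feedback, the probability of a tie between two colours \cite{JSS} and the tails of the losing colours \cite{Oliveira,GG2} contain the factors $1/f$ that produce classes (D) and (E). All these works go from assumptions on the update rule to asymptotics. The main part of our proof goes in the opposite direction, and shows that the existence of a limit forces $f$ into one of the five classes. We know of no earlier result of this kind.

\section{Max-ent functionals of path-dependent processes}

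Fix $W\ge2$. Let $\Delta$ be the simplex of probability vectors on $W$ states, $\Delta^\circ$ its interior, and $p^0$ the uniform vector. For a histogram $k$ we always write $N=\sum_ik_i$, and $P(k)$ is the probability that the first $N$ steps have histogram $k$. The notation $k/N\to p$ refers to a sequence of histograms with $N\to\infty$. The construction of \cite{HCT} can be made precise as follows.

\begin{definition}
A function $\psi:\Delta^\circ\to\R$ is a \emph{max-ent functional} of the process, on the \emph{scale} $\phi$, if there are numbers $b(N)$ such that
\begin{equation}\label{def}
\frac{\log P(k)-b(N)}{\phi(N)}\to\psi(p)\qquad\text{whenever }k/N\to p\in\Delta^\circ,
\end{equation}
and if either $\phi\equiv1$, or $\phi(N)\to\infty$ and $\psi$ is not constant.
\end{definition}

The numbers $b(N)$ remove terms that do not depend on $p$. The last condition excludes scales that are too large to distinguish between histograms. A diagonal argument shows that $\psi$ is continuous. By comparing differences $\log P(k)-\log P(k')$ one sees that $\psi$ is unique up to a positive factor and an additive constant.

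A classification is only meaningful within a class of update rules, because arbitrary rules produce every concave entropy.

\begin{proposition}\label{any}
Let $\psi$ be continuous, concave and non-constant on $\Delta$, and let $0<c\le1$. There is an update rule $p(i|k)$ whose process has the max-ent functional $\psi$ on the scale $N^c$.
\end{proposition}

\begin{proof}
Normalise $\max\psi=\psi(p^*)=0$ and write $|m|=\sum_im_i$. Choose a random $m\in\mathbb N_0^W\setminus\{0\}$ with probability proportional to $|m|^{-W-1}\exp(|m|^c\psi(m/|m|))$. Let $y(t)$, with $|y(t)|=t$, run straight from $0$ to $m$ and then continue in the direction $p^*$. Round the coordinates down and order simultaneous jumps. This gives a lattice path through $m$ whose $N$th point is $y(N)+O(1)$. We take it as the sequence of histograms.

The choice $m=k$ gives $\log P(k)\ge N^c\psi(k/N)-O(\log N)$. Conversely, suppose that the path belonging to $m$ passes through $k$. If $|m|\ge N$, then $m/|m|=k/N+O(1/N)$. If $\tau=|m|/N<1$, then $k/N=\tau m/|m|+(1-\tau)p^*+O(1/N)$, and concavity gives
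\[
\tau^c\psi(m/|m|)\le\tau\psi(m/|m|)\le\psi(k/N)+o(1).
\]
In both cases $|m|^c\psi(m/|m|)\le N^c(\psi(k/N)+o(1))$, uniformly in $m$. As $\sum_m|m|^{-W-1}<\infty$, the matching upper bound follows. Finally, let $p(i|k)$ be the conditional probability that the next state is $i$, given the current histogram $k$. The Markov process with this rule has the same $P(k)$.
\end{proof}

\section{Max-ent functionals for self-reinforcing urns}

Let $f:(0,\infty)\to(0,\infty)$ be non-decreasing and let $a_1,\dots,a_W>0$ be the initial amounts of the colours. Each draw adds one ball of the colour drawn, and the update rule is
\begin{equation}\label{rule}
p(i|k)=\frac{f_i(k_i)}{\sum_jf_j(k_j)},\qquad f_i(l)=f(a_i+l).
\end{equation}
The odds between two colours thus depend on these two colours only. The urn of \cite{HCT} is the case $f(x)=x$, with $a_i$ equal to the initial number of balls divided by the reinforcement $\delta$. Multiplying $f$ by a constant does not change the process. We denote the initial weights by $w_i=f(a_i)$ and put $\bar w=\sum_iw_i$.

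We first compute $P(k)$ by Rubin's embedding \cite{Davis}. Let $\xi_{il}$, $l\ge0$, be independent exponential variables with mean one. Let colour $i$ wait for the time $\xi_{il}/f_i(l)$ between its $l$th and its $(l+1)$th draw, and let $Y_i(t)$ count its draws up to time $t$. By lack of memory, the draws in their order of occurrence follow the rule \eqref{rule}. The vector $Y$ visits $k$ with probability $P(k)$ and then stays there for a mean time $1/\sum_if_i(k_i)$. Hence
\[
\frac{P(k)}{\sum_if_i(k_i)}=\int_0^\infty\prod_i\mathbb P(Y_i(t)=k_i)\,dt .
\]
The $(k_i+1)$th draw of colour $i$ takes place at the time $\xi_{i0}/w_i+R_i$, where
\[
R_i=R_i(k_i)=\sum_{l=1}^{k_i}\frac{\xi_{il}}{f_i(l)} .
\]
The density of this time is $f_i(k_i)\,\mathbb P(Y_i(t)=k_i)$. It is also equal to $\E[w_ie^{-w_i(t-R_i)}\mathbf 1_{t\ge R_i}]$. We insert this, use independence, and integrate over $t\ge\max_iR_i$. With
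\[
D(r)=\sum_iw_i\Big(\max_jr_j-r_i\Big),\qquad r\in\R^W,
\]
the result is the exact formula
\begin{equation}\label{exact}
\log P(k)=\log\frac{\prod_iw_i}{\bar w}+A(k)+B(k),
\end{equation}
where
\[
A(k)=\log\frac{\sum_if_i(k_i)}{\prod_if_i(k_i)},\qquad B(k)=\log\E\,e^{-D(R)} .
\]

The first term satisfies
\begin{equation}\label{A}
A(k)=\max_i\log f_i(k_i)-\sum_i\log f_i(k_i)+O(1).
\end{equation}
The function $D$ is non-negative, Lipschitz, subadditive and positively homogeneous. It does not change when a constant is added to all coordinates. Moreover
\begin{equation}\label{dual}
-D(r)=\min_{s\in S}s\cdot r,\qquad S=\Big\{s:\ \sum_is_i=0,\ s_i\le w_i\text{ for all }i\Big\},
\end{equation}
because $S$ is the simplex with the vertices $(w_i-\bar w\delta_{ij})_i$, $j=1,\dots,W$.

To estimate $B$ we define, for $x\ge1$,
\[
u(x)=\frac{x}{f(x)},\qquad F(x)=\int_1^x\frac{dy}{f(y)},\qquad V(x)=\int_1^x\frac{dy}{f(y)^2},
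\]
and we put $F=0$ on $[0,1]$. Functions of one variable act on vectors coordinate by coordinate. The letter $C$ denotes constants that depend only on $f$, $W$ and the $a_i$.

\begin{lemma}\label{est}
\emph{(a)} For all histograms $k\ne0$ and all $0<\eta<1$,
\[
|B(k)+D(F(k))|\le\eta\,D(F(k))+C\,\frac{1+V(N)}{\eta}.
\]
\emph{(b)} If $V(\infty)<\infty$, then $R_i(n)-F(n)$ converges in $L^2$ to a random variable $Z_i$. The function
\begin{equation}\label{Theta}
\Theta(r)=\log\E\,e^{-D(Z+r)}
\end{equation}
is finite and continuous, and does not change when a constant is added to all coordinates. If $\min_ik_i\to\infty$ while $D(F(k))$ stays bounded, then $B(k)=\Theta(F(k))+o(1)=O(1)$.
\end{lemma}

\begin{proof}
By monotonicity,
\begin{equation}\label{tele}
\sum_{l\ge1}\Big|\frac1{f_i(l)}-\int_l^{l+1}\frac{dy}{f(y)}\Big|
\le\sum_{l\ge1}\Big(\frac1{f(l)}-\frac1{f(l+\lceil a_i\rceil)}\Big)\le C .
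\end{equation}
So $\mu_i=\E R_i=F(k_i)+O(1)$. Also $\operatorname{Var}R_i=\sum_{l=1}^{k_i}f_i(l)^{-2}\le C+V(N)$.

(a) Jensen's inequality gives $B\ge-\E D(R)\ge-D(\mu)-C(1+V(N))^{1/2}$. For the upper bound choose $s\in S$ with $s\cdot\mu=-D(\mu)$. Then $-D(R)\le(1-\eta)s\cdot R$. Since $(1-\eta)s_i/f_i(l)\le1-\eta$, and $-\log(1-x)\le x+x^2/\eta$ for $x\le1-\eta$, we get
\begin{equation}\label{chernoff}
B\le-\sum_i\sum_{l=1}^{k_i}\log\Big(1-\frac{(1-\eta)s_i}{f_i(l)}\Big)
\le-(1-\eta)D(\mu)+C\,\frac{1+V(N)}\eta .
\end{equation}

(b) The variances are summable. The means of $R_i(n)-F(n)$ converge by \eqref{tele}, because $f\to\infty$. This gives $Z_i$. Since $e^{-D}$ is Lipschitz, $e^\Theta$ is continuous and $e^{B(k)}-e^{\Theta(F(k))}\to0$. Finally, $0\ge\Theta(r)\ge-D(r)-\E D(Z)$, so that we may take logarithms.
\end{proof}

We use the deformed logarithms $L_c(x)=(x^c-1)/c$ and $L_0(x)=\log x$. The function $f$ is \emph{regularly varying} with index $\alpha$ if $f(\lambda x)/f(x)\to\lambda^\alpha$ as $x\to\infty$, for every $\lambda>0$. In that case $f(x)=x^{\alpha+o(1)}$, and if $\alpha<1$ then Karamata's theorem gives $F(x)\sim u(x)/(1-\alpha)$ \cite[chapter 1]{BGT}. We often use that monotone functions which converge pointwise to a continuous limit converge locally uniformly.

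\begin{theorem}\label{main}
Let $W\ge2$ and $a_1,\dots,a_W>0$, and let $f$ be positive and non-decreasing. The urn \eqref{rule} has a max-ent functional if and only if one of the following five scenarios holds. The scale and the functional can then be taken as stated.

\medskip\noindent\emph{(A)} $f$ is bounded, with limit $f(\infty)$. Then $\phi(N)=N$ and
\[
\psi(p)=\min\Big\{-\sum_ip_i\log\pi_i\ :\ \pi\in\Delta,\ W\pi_i\ge1-\frac{w_i}{f(\infty)}\text{ for all }i\Big\}.
\]

\noindent\emph{(B)} $f$ is unbounded and regularly varying with index $\alpha\in[0,1]$, and $f(x)/x\to0$. Then $\phi(N)=N/f(N)$ and
\[
\psi(p)=\sum_iw_i\big(L_{1-\alpha}(p_i)-L_{1-\alpha}(p_{\max})\big).
\]

\noindent\emph{(C)} $x/f(x)\to\kappa\in(0,\infty)$. Then $\phi\equiv1$ and
\[
\psi(p)=\Theta(\kappa\log p)-\sum_i\log p_i .
\]

\noindent\emph{(D)} $f$ is regularly varying with index $\alpha\ge1$, and $f(x)/x\to\infty$. Then $\phi\equiv1$ and
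\[
\psi(p)=\log\sum_ip_i^\alpha-\alpha\sum_i\log p_i .
\]

\noindent\emph{(E)} There are $\nu\ge0$ and a function $\phi(x)\to\infty$ such that $\phi(x)^{-1}\log\big(f(\lambda x)/f(x)\big)\to L_\nu(\lambda)$ for every $\lambda>0$. Then the scale is $\phi$ and
\[
\psi(p)=L_\nu(p_{\max})-\sum_iL_\nu(p_i).
\]
\end{theorem}

In (A) the functional equals $H(p)$ whenever $\pi=p$ is admissible, and in particular near $p^0$. In (B), with equal weights, it passes from $1-Wp_{\max}$ at $\alpha=0$ through the Tsallis entropies to the Burg entropy at $\alpha=1$. The term in $p_{\max}$ takes the place of the cross-entropy.

\begin{proof}[Proof of sufficiency]
Let $k/N\to p\in\Delta^\circ$. The functionals in (A), (B) and (E) are not constant, so only \eqref{def} has to be checked.

(A) Normalise $f(\infty)=1$. Then $w_i\le1$ and $A(k)=O(1)$. Let $s$ minimise $\Lambda(s)=-\sum_ip_i\log(1-s_i)$ on $S$, and note that $s_i<1$. The first inequality in \eqref{chernoff} holds for every point of $S$. It gives $\limsup B/N\le\Lambda((1-\eta)s)$, which tends to $\Lambda(s)$ as $\eta\to0$.

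For the lower bound, let $Q$ be the law under which the $\xi_{il}$ with $1\le l\le k_i$ are independent exponential variables with means $\theta_i=1/(1-s_i)$. Changing measure and applying Jensen's inequality, we obtain
\[
B\ge-\E_QD(R)-\sum_ik_i(\theta_i-1-\log\theta_i).
\]
In $L^1(Q)$ we have $R_i/N\to p_i\theta_i=\partial_i\Lambda(s)$. Optimality of $s$ and \eqref{dual} give
\[
-D(\nabla\Lambda(s))=s\cdot\nabla\Lambda(s)=\sum_ip_i(\theta_i-1).
\]
Hence $\liminf B/N\ge\sum_ip_i\log\theta_i=\Lambda(s)$. The substitution $\pi_i=(1-s_i)/W$ shows that $\Lambda(s)=\psi(p)-\log W$.

(B) Here $u(N)\to\infty$. Also $V(N)=o(u(N))$: for $\alpha<1$ we have $V=o(F)$ and $F=O(u)$, and for $\alpha=1$ the function $V$ is bounded. Regular variation gives
\begin{equation}\label{Finc}
\frac{F(k_i)-F(N)}{u(N)}=\int_1^{k_i/N}\frac{f(N)}{f(Ny)}\,dy\to L_{1-\alpha}(p_i).
\end{equation}
By Lemma~\ref{est}(a), $B(k)/u(N)\to-D(L_{1-\alpha}(p))=\psi(p)$. The term $A(k)=-(W-1)\log f(N)+O(1)$ contributes only to $b(N)$.

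(C) and (D). In both cases $f$ is regularly varying with an index $\alpha\ge1$, and $V(\infty)<\infty$. Further $u\to\kappa$, where $\alpha=1$ in (C) and $\kappa=0$ in (D). By \eqref{Finc} and Lemma~\ref{est}(b), $B(k)\to\Theta(\kappa\log p)$. Moreover
\[
A(k)+(W-1)\log f(N)\to\log\sum_ip_i^\alpha-\alpha\sum_i\log p_i .
\]

(E) Since $f(2x)/f(x)\to\infty$, we have $u\to0$. Lemma~\ref{est}(b) gives $B(k)=O(1)$, and the claim follows from \eqref{A}.
\end{proof}

\subsection{Completeness of the five scenarios}

We now prove necessity. Suppose that the urn has a max-ent functional $\psi$ on a scale $\phi$, and put $\phi(x)=\phi(\lfloor x\rfloor)$. A bounded $f$ belongs to (A), so we assume that $f\to\infty$.

There are two difficulties. The terms $A$ and $B$ may cancel, and an irregular $f$ may behave differently on different ranges of $N$. We therefore rescale $f$ along suitable sequences, show that $\psi$ determines the limits, and then pass from these sequences to all $N$. The limits are identified by a functional equation.

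\begin{lemma}\label{fe}
Let $G:(0,\infty)\to\R$ be concave, non-decreasing and not constant. Let $(0,x^*)$, with $x^*\le\infty$, be the largest interval on which it is strictly increasing. Suppose that, for some $m\ge1$ and positive functions $\varphi$ and $\chi$,
\begin{equation}\label{feq}
G(z(1+mh))-G(z(1-h))=\varphi(z)\chi(h)\qquad(0<z<x^*,\ 0<h<1).
\end{equation}
Then $x^*=\infty$, and $G'(x)$ is a positive multiple of $x^{-\alpha}$, where $\alpha\ge0$ depends only on $m$ and $\chi$.
\end{lemma}

\begin{proof}
The function $\chi$ is continuous, since $G$ is. Integrate \eqref{feq} against a smooth bump function of $h\in(0,1)$. After a change of variables $z$ appears only in smooth factors on the left, so $\varphi$ is smooth.

Now divide \eqref{feq} by $h$ and let $h\downarrow0$. We find that $\chi(h)/h$ has a limit $\chi_1>0$, and that $(m+1)zG'(z)=\chi_1\varphi(z)$ at the points of $(0,x^*)$ where $G$ is differentiable. Hence $G$ is smooth on $(0,x^*)$, and $\chi$ has a Taylor expansion at $0$. Comparing the coefficients of $h^3$ gives $(m^3+1)z^3G'''(z)=6\chi_3\varphi(z)$. Therefore
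\begin{equation}\label{euler}
z^2G'''(z)=K\,G'(z)\qquad(0<z<x^*),
\end{equation}
where $K$ depends only on $m$ and $\chi$.

In particular $G$ is analytic on $(0,x^*)$. Taking $z<x^*/(1+m)$ in \eqref{feq}, we see that $\chi$ is analytic on $(0,1)$. Suppose that $x^*<\infty$, and take $x^*/(1+m)<z<x^*$. By \eqref{feq}, $h\mapsto G(z(1+mh))$ is analytic on $(0,1)$. But it is strictly increasing near $0$ and constant near $1$. So $x^*=\infty$.

Thus $G'$ is a non-zero solution of the Euler equation \eqref{euler} that is bounded at infinity. The characteristic exponents solve $\sigma(\sigma-1)=K$. If $K<0$, both have positive real part and there is no such solution. So $K=\alpha(\alpha+1)$ with $\alpha\ge0$. The exponents are $-\alpha$ and $1+\alpha$, and boundedness excludes the second.
\end{proof}

We distinguish three cases, according to the behaviour of $u$ on $[1,\infty)$ and of $\phi$.

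\paragraph{Case 1: $u$ is unbounded.} We show that (B) holds. Call a sequence $x_n\to\infty$ \emph{tame} if
\begin{equation}\label{tame}
1+V(x_n)=o(u(x_n))\qquad\text{and}\qquad f(x_n)=O(f(\lambda x_n))\ \text{ for every }\lambda>0 .
\end{equation}

\emph{Step 1. There are $\alpha\ge0$ and $c_0>0$ such that every tame sequence satisfies}
\begin{equation}\label{step1}
\frac{f(\lambda x_n)}{f(x_n)}\to\lambda^\alpha\qquad\text{and}\qquad\frac{\phi(\lambda x_n)}{u(\lambda x_n)}\to c_0\qquad\text{for every }\lambda>0 .
\end{equation}
Subsequences of tame sequences are tame. It is therefore enough to prove \eqref{step1} along a subsequence, with $\alpha$ and $c_0$ determined by $\psi$. The functions
\[
G_n(x)=\int_1^x\frac{f(x_n)}{f(x_ny)}\,dy
\]
are concave and increasing. Their slopes are locally bounded, uniformly in $n$, and are at least $1$ on $(0,1)$. Along a subsequence they converge locally uniformly to a concave non-decreasing $G$. Define $x^*$ as in Lemma~\ref{fe}; then $x^*\ge1$. For $x<x^*$ the ratio $f(x_nx)/f(x_n)$ is bounded below by \eqref{tame}. It is bounded above because $G$ increases to the right of $x$.

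Fix $z<x^*$, let $N=\lfloor Wzx_n\rfloor$, and let $k/N\to p\in\Delta^\circ$. We have
\[
F(k_i)-F(x_n)=u(x_n)G_n(k_i/x_n),\qquad V(N)\le V(x_n)+\frac N{f(x_n)^2}=o(u(x_n)).
\]
Lemma~\ref{est}(a) gives $B(k)/u(x_n)\to-D(G(Wzp))$. Call $p$ \emph{allowed} if $Wzp_i<x^*$ for all $i$ with at most one exception. For such $p$, equation \eqref{A} gives $A(k)=-(W-1)\log f(x_n)+O(1)$, because an exceptional colour has the largest weight. The vector $p^0$ is allowed. Comparing $p$ with $p^0$ in \eqref{def} and \eqref{exact}, we obtain
\begin{equation}\label{compare}
\frac{\phi(N)}{u(x_n)}\big(\psi(p^0)-\psi(p)+o(1)\big)\to D(G(Wzp))\qquad\text{for all allowed }p .
\end{equation}

First take $z=1/(2W)$. Then every $p$ is allowed, and the right side is positive for $p\ne p^0$. Since $u(x_n)\to\infty$, this excludes $\phi\equiv1$. So $\psi$ is not constant. Using a point with $\psi(p)\ne\psi(p^0)$, we see that $\phi(N)/u(x_n)$ has a finite positive limit. It follows that $\psi(p)<\psi(p^0)$ for all $p\ne p^0$.

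Next take any $z<x^*$. With $m=W-1$, the vectors
\[
p(h)=\frac1W(1+mh,\,1-h,\dots,1-h),\qquad0<h<1,
\]
are allowed. Put $\chi(h)=\psi(p^0)-\psi(p(h))>0$. By \eqref{compare}, $\phi(N)/u(x_n)$ has a positive limit, which we write as $(\bar w-w_1)\varphi(z)$, and \eqref{feq} holds. By Lemma~\ref{fe}, $x^*=\infty$ and $G'$ is a multiple of $x^{-\alpha}$, with $\alpha$ determined by $\psi$.

Slopes of concave functions converge where the limit is differentiable, so $f(x_n)/f(x_nx)\to G'(x)$. At $x=1$ this shows that the multiple is $1$. Hence $G=L_{1-\alpha}$, and the first half of \eqref{step1} holds. Finally $u(\lambda x_n)/u(x_n)\to\lambda^{1-\alpha}$ and $D(G(\lambda p))=\lambda^{1-\alpha}D(G(p))$. So \eqref{compare} gives the second half, with $c_0=D(L_{1-\alpha}(p))/(\psi(p^0)-\psi(p))$ for any $p\ne p^0$.

\medskip
\emph{Step 2. Tame sequences exist, $\alpha\le1$, and $V(\infty)<\infty$ if $\alpha=1$.} We use a one-sided version of the P\'olya peaks of Tauberian theory \cite[chapter 2]{BGT}. For $\tau>0$, call $x\ge1$ a \emph{$\tau$-record} if
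\[
\frac{y^\tau}{f(y)}\le\frac{2x^\tau}{f(x)}\qquad\text{for all }1\le y\le x .
\]
If $x^\tau/f(x)$ is unbounded, there are arbitrarily large $\tau$-records. A $\tau$-record is also a $\tau'$-record for $\tau'>\tau$. Every sequence of $\tau$-records that tends to infinity satisfies the second condition in \eqref{tame}.

Let $x_n\to\infty$ be $1$-records. Then $u(x_n)\to\infty$, and $1/f(y)\le2u(x_n)/y$ for $1\le y\le x_n$. For every $M>1$ it follows that
\[
V(x_n)\le V(Mu(x_n))+\frac{4u(x_n)}M .
\]
As $V(x)=o(x)$, we get $V(x_n)=o(u(x_n))$. So the sequence is tame.

If a tame sequence consists of $\tau$-records, \eqref{step1} gives $\lambda^{\tau-\alpha}\le2$ for all $\lambda<1$, and hence $\alpha\le\tau$. With $\tau=1$ we obtain $\alpha\le1$. With $\tau=3/4$ we see that $x^{3/4}/f(x)$ must be bounded if $\alpha=1$. In that case $V(\infty)<\infty$.

\medskip
\emph{Step 3. Passage to all $x$.} Put $\tau=1$ if $\alpha<1$, and $\tau=2$ if $\alpha=1$. Let $\mathcal X$ be the set of $\tau$-records $x$ with $\phi(x)\le2c_0u(x)$. By Steps 1 and 2 it contains all large $1$-records, so it is unbounded. Every sequence in $\mathcal X$ that tends to infinity is tame. For $\alpha<1$ this was shown in Step 2. For $\alpha=1$ it holds because $V$ is bounded and $u(x_n)\ge\phi(x_n)/(2c_0)\to\infty$.

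Let $x_n\in\mathcal X$ tend to infinity. By \eqref{step1}, uniformly for $y\in[x_n,2x_n]$,
\[
\frac{y^\tau}{f(y)}=(1+o(1))\Big(\frac y{2x_n}\Big)^{\tau-\alpha}\frac{(2x_n)^\tau}{f(2x_n)} .
\]
Since $x_n$ is a $\tau$-record and $\tau>\alpha$, this shows that $2x_n$ is a $\tau$-record for large $n$. Also $\phi(2x_n)/u(2x_n)\to c_0$. So $2x_n\in\mathcal X$ for large $n$. As the sequence was arbitrary, $2x\in\mathcal X$ for all large $x\in\mathcal X$.

Thus some sequence $x_n=2^nx_0$ is tame. Every large $x$ lies in an interval $[x_n,2x_n]$, and the first limit in \eqref{step1} is locally uniform in $\lambda$. Therefore $f$ is regularly varying with index $\alpha$, and $u(x)\to\infty$. This is (B).

\medskip
In the two remaining cases $u$ is bounded. Then $V(\infty)<\infty$ and $|F(x)-F(y)|\le C|\log(x/y)|$. So Lemma~\ref{est}(b) applies whenever $k/N\to p\in\Delta^\circ$, and $B(k)=O(1)$.

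Given $s,s'\in(0,1/2)$, let $p_s=(s,\,1-s-(W-2)t,\,t,\dots,t)$. We choose $t>0$ so small that the second coordinate is strictly the largest in both $p_s$ and $p_{s'}$. Compare two histograms of size $\lfloor x\rfloor$ that approach $p_s$ and $p_{s'}$ and agree in the last $W-2$ coordinates. Since $f(sx)$ lies between two consecutive values of $f_1$, equations \eqref{def}, \eqref{exact} and \eqref{A} give
\begin{equation}\label{logf}
\log\frac{f(sx)}{f(s'x)}=\phi(x)\big(\psi(p_{s'})-\psi(p_s)+o(1)\big)+O(1)\qquad(x\to\infty).
\end{equation}

\paragraph{Case 2: $u$ is bounded and $\phi\to\infty$.} We show that (E) holds. By \eqref{logf}, the limit
\[
\chi(s)=\lim_{x\to\infty}\frac1{\phi(x)}\log\frac{f(sx)}{f(x/4)}
\]
exists on $(0,1/2)$, and is continuous and non-decreasing. If $p$ has a unique largest coordinate $p_j$, then \eqref{A} shows that $\psi(p)=\text{const}-\sum_{i\ne j}\chi(p_i)$. Such $p$ are dense and $\psi$ is not constant, so $\chi(s_1)<\chi(s_2)$ for some $s_1<s_2$.

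The rest is the standard argument of de Haan's theory \cite[chapter 3]{BGT}. For $0<\lambda\le1$,
\[
\frac{\phi(\lambda x)}{\phi(x)}\to\frac{\chi(\lambda s_2)-\chi(\lambda s_1)}{\chi(s_2)-\chi(s_1)} .
\]
The limit is continuous and multiplicative in $\lambda$, and equals $1$ at $\lambda=1$. So it is a power $\lambda^\nu$, and $\nu\ge0$ because $\phi\to\infty$. For any $\lambda>0$ choose $s$ with $s,\lambda s<1/2$. Then
\[
\Xi(\lambda):=\lim_{x\to\infty}\frac1{\phi(x)}\log\frac{f(\lambda x)}{f(x)}=s^{-\nu}\big(\chi(\lambda s)-\chi(s)\big).
\]
The function $\Xi$ is continuous, satisfies $\Xi(s_2/s_1)>0$, and obeys $\Xi(\lambda\lambda')=\Xi(\lambda)+\lambda^\nu\Xi(\lambda')$. For $\nu=0$ this is Cauchy's equation. For $\nu>0$, exchanging $\lambda$ and $\lambda'$ shows that $\Xi(\lambda)/(\lambda^\nu-1)$ is constant. In both cases $\Xi$ is a positive multiple of $L_\nu$. After multiplying $\phi$ by a constant, this is (E).

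\paragraph{Case 3: $u$ is bounded and $\phi\equiv1$.} We show that (C) or (D) holds. By \eqref{logf}, $f(2x)/f(x)$ is bounded for $x\ge1$. By Helly's theorem, every sequence $x_n\to\infty$ therefore has a subsequence along which
\[
u(x_n)\to\kappa\ge0\qquad\text{and}\qquad\frac{f(x_n)}{f(x_nx)}\to g(x)\quad\text{for all }x>0 ,
\]
where $g$ is finite, positive and non-increasing, and $g(1)=1$. We call $(\kappa,g)$ a \emph{limit pair} and put $G(x)=\int_1^xg(y)\,dy$.

Fix $z>0$, let $N=\lfloor zx_n\rfloor$ and $k/N\to p$, and suppose that $g$ is continuous at all $zp_i$. Then
\[
F(k_i)-F(x_n)\to\kappa G(zp_i),\qquad f(x_n)^{W-1}e^{A(k)}\to\sum_i\prod_{j\ne i}g(zp_j).
\]
Comparing two such $p$ in \eqref{def}, we find a number $c(z)>0$ with
\begin{equation}\label{density}
e^{\Theta(\kappa G(zp))}\sum_i\prod_{j\ne i}g(zp_j)=c(z)\,e^{\psi(p)} .
\end{equation}
Suppose that $g$ has a jump. Choose $z$ and $p$ such that $zp_1$ is the point of the jump and the other $zp_j$ are points of continuity. Vary $p_1$ and $p_2$ with a fixed sum. The left side of \eqref{density} then has two different one-sided limits, while the right side is continuous. So $g$ is continuous, the convergence to $g$ is locally uniform, and \eqref{density} holds for all $z$ and $p$.

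\medskip
\emph{Suppose first that $\limsup u>0$.} Take a limit pair with $\kappa>0$, and put $U(x)=\kappa xg(x)=\lim u(x_nx)$. We integrate \eqref{density} over the simplex. Identify $\R^{W-1}$ with $\{r\in\R^W:r_W=0\}$, and consider the map
\[
\Phi_z:\Delta^\circ\to\R^{W-1},\qquad\Phi_z(p)_i=\kappa G(zp_i)-\kappa G(zp_W).
\]
If $\Phi_z(p)=\Phi_z(p')$, then all $p_i-p_i'$ have the same sign, so $p=p'$. In the coordinates $p_1,\dots,p_{W-1}$ the Jacobian of $\Phi_z$ is $(\kappa z)^{W-1}\sum_i\prod_{j\ne i}g(zp_j)$. Hence
\[
\mathcal M(z):=\int_{\Phi_z(\Delta^\circ)}e^{\Theta(r)}\,dr=(\kappa z)^{W-1}c(z)\int_{\Delta^\circ}e^{\psi(p)}\,dp .
\]
These integrals are finite, since $\int e^\Theta\,dr=\int e^{-D}\,dr<\infty$ by Fubini's theorem. Evaluating \eqref{density} at $p^0$ shows that $c(z)=We^{\Theta(0)-\psi(p^0)}g(z/W)^{W-1}$. Thus
\begin{equation}\label{mass}
\mathcal M(z)=C_\psi\,U(z/W)^{W-1},
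\end{equation}
where $C_\psi\in(0,\infty)$ does not depend on the limit pair.

A vector $r$ lies in $\Phi_z(\Delta^\circ)$ if and only if $\sum_iG^{-1}(t+r_i/\kappa)=z$ for some $t$. On the interval where it is defined, this sum increases continuously in $t$ and tends to infinity at the upper end. If $G(0+)=-\infty$, it tends to $0$ at the lower end. Then $\Phi_z$ is onto, and $\mathcal M(z)=\int e^{-D}\,dr$ for all $z$. If $G(0+)$ is finite, then $\Phi_z(\Delta^\circ)=\{\omega<z\}$, where
\[
\omega(r)=\sum_iG^{-1}\Big(G(0+)+\frac{r_i-\min_jr_j}\kappa\Big).
\]
Here $G^{-1}(G(0+))=0$, and $G^{-1}=\infty$ above the range of $G$. The function $\omega$ is continuous with values in $[0,\infty]$, vanishes at $0$, and is unbounded. So the sets $\{z<\omega<z'\}$ are open and non-empty, and $\mathcal M$ is strictly increasing. By \eqref{mass} there is a number $U^*$ such that
\begin{equation}\label{dich}
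\text{for every limit pair with $\kappa>0$, either $U\equiv U^*$ or $U$ is strictly increasing.}
\end{equation}

Let $0<\kappa'<\limsup u$ with $\kappa'\ne U^*$. For all large $x$, the inequality $u(x)\ge\kappa'$ implies $u\ge\kappa'$ on $[2x,4x]$. Otherwise we would obtain a limit pair with $U(1)\ge\kappa'\ge U(\lambda)$ for some $\lambda\in[2,4]$, contrary to \eqref{dich}. Starting from one large $x$ with $u(x)\ge\kappa'$, induction gives $u\ge\kappa'$ on $[2x,\infty)$. Since $\kappa'$ can be taken arbitrarily close to $\limsup u$, the function $u$ has a positive limit. This is (C).

\medskip
\emph{Suppose finally that $u\to0$.} Then $\kappa=0$ in every limit pair. Choose $x_n\in[1,n]$ with $u(x_n)\le2\inf_{[1,n]}u$. Then $x_n\to\infty$, and a limit pair along this sequence satisfies
\begin{equation}\label{lower}
xg(x)\ge\tfrac12\qquad\text{for }x\le1 .
\end{equation}
For this pair $g(0+)=\infty$, so $e^\psi$ is unbounded by \eqref{density}. By \eqref{density} again, $g(0+)=\infty$ in every limit pair.

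Now take any limit pair. Apply \eqref{density}, with $2z$ in place of $z$, to the vector with $p_3=\dots=p_W=t$ and $p_{1,2}=(1-(W-2)t)(1\pm h)/2$. Divide by the same equation for $h=0$ and let $t\downarrow0$. Since $g(2zt)\to\infty$, the left side tends to
\[
\chi_0(h)=\frac{g(z(1+h))+g(z(1-h))}{2g(z)} .
\]
For $W=2$ no limit is needed. The right side involves only $\psi$, so $\chi_0$ depends neither on $z$ nor on the limit pair. Integration in $h$ gives
\[
G(z(1+h))-G(z(1-h))=2zg(z)\int_0^h\chi_0(y)\,dy .
\]
By Lemma~\ref{fe} with $m=1$, we have $g(x)=x^{-\alpha}$, with the same $\alpha$ for all limit pairs. Hence $f$ is regularly varying with index $\alpha$, and $\alpha\ge1$ by \eqref{lower}. This is (D), and the proof of Theorem~\ref{main} is complete. \qed

\subsection{Asymptotically linear urns}

In scenarios (A), (B), (D) and (E) the functional depends on $f$ only through finitely many numbers. Scenario (C), which contains P\'olya's own urn, behaves differently.

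\begin{corollary}\label{linear}
Suppose that $a_1=\dots=a_W=a$ and that (C) holds, with $f$ normalised so that $\kappa=1$. Then $k/N$ converges in law, and the limit has a density proportional to $e^\psi$. This law determines every weight $f(a+l)$, $l\ge0$. It is a Dirichlet law if and only if $f(a+l)=f(a)+l$ for all $l$.
\end{corollary}

\begin{proof}
The variables $X_i=Z_i+\xi_{i0}/w_i$ are independent and have a common density $\rho$. The integration that led to \eqref{exact} gives
\[
J(r):=\frac{\prod_iw_i}{\bar w}\,e^{\Theta(r)}=\int\prod_i\rho(t-r_i)\,dt .
\]
For $r_W=0$ this is the joint density of the differences $X_W-X_i$, $i<W$. The proof of sufficiency shows that $N^{W-1}P(k)\to J(\log p)/\prod_ip_i$ whenever $k/N\to p\in\Delta^\circ$. The map $p\mapsto(\log(p_i/p_W))_{i<W}$ is a bijection from $\Delta^\circ$ onto $\R^{W-1}$ with Jacobian $1/\prod_ip_i$. So the limit is a probability density, and $k/N$ converges to it in law.

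The limit law determines $J$. It therefore determines the characteristic function of $X_W-X_1$, which is
\[
\prod_{l\ge0}\Big(1+\frac{s^2}{f(a+l)^2}\Big)^{-1}.
\]
The reciprocal is an entire function of $s$ with the zeros $\pm\mathrm if(a+l)$. These zeros, with their multiplicities, determine the non-decreasing sequence $f(a+l)$. A Dirichlet limit must be symmetric, and the symmetric Dirichlet law with parameter $\theta$ is the limit law of the linear urn with weights $\theta+l$. This proves the last claim.
\end{proof}

The Dirichlet limit stated for all asymptotically linear feedback functions in section 2.3 of the preprint \cite{GG1} therefore needs exact linearity when the initial conditions are equal.

\subsection{Rank distributions of sublinear urns}

The purpose of a max-ent functional is to predict frequencies under constraints. We carry this out in scenario (B) with $0<\alpha<1$. With $c=1-\alpha$, the functional is
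\begin{equation}\label{tsallis}
\psi(p)=\frac1c\sum_iw_i\big(p_i^c-p_{\max}^c\big),
\end{equation}
which is continuous on all of $\Delta$. Assign energies $\ep_i$ to the colours, fix $E$ with $\min_i\ep_i<E<W^{-1}\sum_i\ep_i$, and put $\Gamma=\{p\in\Delta:\sum_i\ep_ip_i\le E\}$.

\begin{corollary}\label{rank}
Let $f$ be non-decreasing and regularly varying with index $0<\alpha<1$. Conditioned on $k/N\in\Gamma$, the distance of $k/N$ from the set of maximisers of \eqref{tsallis} on $\Gamma$ tends to zero in probability. Every maximiser $\hat p$ lies in $\Delta^\circ$, and there are $\zeta\in\R$ and $\beta\ge0$ such that
\begin{equation}\label{qexp}
\hat p_i=\Big(\frac{w_i}{\zeta+\beta\ep_i}\Big)^{1/\alpha}\qquad\text{for all $i$ with }\hat p_i<\hat p_{\max}.
\end{equation}
\end{corollary}

\begin{proof}
By Karamata's theorem and monotonicity, $F(Nx)/u(N)\to x^c/c$ uniformly on $[0,1]$. Also $A(k)=O(\log N)$ uniformly in $k$, and $\log N=o(u(N))$. Lemma~\ref{est}(a) therefore gives
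\[
\log P(k)=u(N)\big(\psi(k/N)+o(1)\big),
\]
uniformly over all histograms of size $N$. There are at most $(N+1)^W=e^{o(u(N))}$ of them. The convex set $\Gamma$ has interior points in $\Delta$, so each of its points is a limit of vectors $k/N\in\Gamma$. The first claim follows.

Suppose that $\hat p_j=0$. Moving a distance $\eta$ towards a point of $\Gamma\cap\Delta^\circ$ gains an amount of order $\eta^c$ and loses $O(\eta)$. So $\hat p\in\Delta^\circ$. Further, $\hat p$ maximises $\sum_iw_ip_i^c$ among those $p\in\Gamma$ that satisfy $p_i\le\hat p_{\max}$ for all $i$, since a better point would also increase \eqref{tsallis}. The constraints of this problem are linear. The Karush--Kuhn--Tucker conditions give $\zeta$ and $\beta\ge0$ with $w_i\hat p_i^{-\alpha}\ge\zeta+\beta\ep_i$, and with equality whenever $\hat p_i<\hat p_{\max}$.
\end{proof}

For equal initial conditions, \eqref{qexp} is a $q$-exponential distribution with $q=1+\alpha$. In this case the last inequalities of the proof, together with $p^0\notin\Gamma$, show that $\beta>0$ and that the most frequent colours are those of lowest energy. For $\ep_i=i$ the index $i$ is therefore the rank. Below the leading colours, the rank distribution is a Zipf--Mandelbrot law with exponent $1/\alpha$.

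\section{Discussion}

For urns with a common non-decreasing feedback, Theorem~\ref{main} says both when the construction of \cite{HCT} works and what it returns. It does not always work. The increasing functions $\sqrt x\,(3+\sin\log x)$ and $\exp(e^x)$ belong to none of the five classes. The corresponding urns have no max-ent functional on any constant or diverging scale.

When the scale diverges, few entropies occur. Apart from the terms in $p_{\max}$ and the cut-off in (A), they are the Shannon entropy, weighted sums of powers, and weighted sums of logarithms. No axiom about composition or scaling was imposed to obtain this list. By Proposition~\ref{any}, the restriction comes from the form \eqref{rule} of the update rule, and not from the max-ent construction itself. In (B) and (E) the Tsallis index equals the exponent of the scale. The second exponent of the $(c,d)$-entropies \cite{HT} behaves differently. For $0<c<1$, a feedback $f(x)\sim x^{1-c}(\log x)^{-d}$ has the scale $N^c(\log N)^d$, but its functional is \eqref{tsallis} for every $d$.

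The theorem also shows what can be inferred from the limiting functional. Outside scenario (C) it reveals at most a growth exponent of $f$ and the suitably normalised initial weights. In scenario (C), with equal initial conditions, it reveals all weights up to a common factor. The linear urn, from which the programme of \cite{HCT} started, thus lies in the only class whose functional retains every detail of the microscopic rule.

Our results concern a fixed number of colours and, apart from Corollary~\ref{rank}, histograms in which every colour has a positive share. In (D) and (E) the functionals describe the rare coexistence of colours in an urn that typically ends in monopoly. We have not classified non-monotone or colour-dependent feedback, nor the limit $W\to\infty$.

\end{document}
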